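\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{mythm}{Theorem}
\newtheorem{mylem}{Lemma}
\newtheorem{mycol}{Corollary}
\newtheorem{mypro}{Proposition}
\theoremstyle{definition}
\newtheorem{mydef}{Definition}
\newtheorem{myprob}{Problem}
\newtheorem{myexm}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Rm}{\mathbb{R}_{\max}}
\newcommand{\eps}{\varepsilon}
\newcommand{\W}{\mathcal{W}}
\newcommand{\spr}{\operatorname{sp}}
\newcommand{\Post}{\operatorname{Post}}

\title{\bf Exact Output-Feedback Safety Control of Uncertain\\
Max-Plus Linear Systems with Bounded Safe Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies infinite-horizon safety control of max-plus linear systems when only noisy outputs are measured. Disturbances range over a tropical polyhedron, matrix entries range over independent intervals, signals are real valued, and the controller may be any function of the past outputs. We assume that the data are rational, that the initial set is a bounded tropical polyhedron, and that the safe set is a bounded Boolean combination of difference constraints. We show that, under a safe controller, the set of states consistent with the measurements is computed exactly by a recursive filter of fixed finite dimension, and that backward reachability on the state space of this filter terminates. Hence the existence of a safe controller is decidable, and a piecewise affine controller of finite order always suffices. The problem is 2EXPTIME-complete, and the order of such a controller cannot be bounded by a polynomial in the size of the plant. Tropical convexity is essential: the problem becomes undecidable when the disturbance set is a union of two bounded tropical polyhedra, even if all signals lie in $[0,1]$.
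\end{abstract}

\section{Introduction}

Max-plus linear systems (MPLSs) describe the dates of events in processes governed by synchronization and delay, such as production lines and railway networks \cite{bcoq}. A basic control task is to keep these dates within prescribed margins forever. In practice the durations are uncertain, external delays occur, and only some of the events are measured.

Earlier work on this task falls into two lines. The first assumes that the state is known. Katz \cite{katz} introduced a fixed-point iteration for the maximal controlled invariant set and proved that it terminates for integer specifications of finite volume. Fully actuated systems with precedence constraints are treated in \cite{zr}. Backward reachable sets are computed with tropical polyhedra in \cite{lly}. Li and Yin \cite{ly} showed that the one-step backward operator still preserves tropical polyhedra when an adversary picks a disturbance in a tropical polyhedron. Their stated aim is the synthesis of safe controllers, and they leave uncertain parameters for future work.

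The second line estimates the state from outputs. Observers based on residuation are designed in \cite{hmcl,tzr}. The observer of \cite{dgkl} allows interval parameters and recovers the state modulo a conditioned invariant congruence. The whole set of states consistent with the measurements is propagated in \cite{candido} with difference-bound matrices and in \cite{ehl} with tropical polyhedra, by a new polyhedral computation at each step. This set is the information that a worst-case controller needs \cite{br,reif}, but with real-valued measurements it can take uncountably many values. For timed automata, control under partial observation is in fact undecidable \cite{bdmp}. Decidability is recovered there by fixing the clocks and constants of the controller \cite{bdmp}, or a finite set of observations \cite{cdllr}.

In this paper, we solve the output-feedback safety problem for the disturbance model of \cite{ly}, extended by independent interval parameters. We need rational data, a bounded tropical polyhedron of initial states, and a bounded safe set defined by difference constraints. When the uncertainty lies only in the parameters, it is enough that the safe set bounds the differences between dates. Measurements are not quantized, and no restriction is placed on the memory or form of the controller. Under these assumptions we obtain the following results.
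\begin{itemize}
\item The state estimate of a safe closed loop is given exactly by a filter of fixed dimension, whose update map is computed once, offline (Theorem~\ref{thm:filter}).
\item Backward reachability on the filter states terminates and describes all safe controllers. If there is one, there is a piecewise affine one of finite order (Theorem~\ref{thm:synth}).
\item Deciding whether a safe controller exists is 2EXPTIME-complete (Theorem~\ref{thm:hard}). A piecewise affine controller may need superpolynomial order (Proposition~\ref{pro:order}).
\item If the disturbance set may be a union of two tropical polyhedra, the problem is undecidable (Theorem~\ref{thm:undec}). More generally, a closed relation defined by difference constraints can be added to the description of the disturbances without losing decidability exactly when it is tropically convex (Corollary~\ref{cor:dich}).
\end{itemize}
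To our knowledge, neither an exact set-valued filter of fixed dimension nor a decision procedure for unrestricted output feedback was known for this model.

The approach rests on one observation. The estimate is always cut out by tropical inequalities with integer coefficients, and the measurements enter each inequality through a single real number. On a bounded set only finitely many coefficient vectors matter, so finitely many real numbers summarize a history of any length. The other tools are borrowed: tropical Fourier--Motzkin elimination \cite{afgkl}, the regions of Alur and Dill \cite{ad} viewed as orbits as in \cite{bl}, and fixed templates of inequalities, which serve as approximations in \cite{ssm} but are exact here. The lower bounds adapt two classical devices, namely a hidden check of a computation \cite{reif} and cycles of prime lengths \cite{sm}.

\section{Preliminary}

This section fixes the notation and recalls two known tools, with short proofs.

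\subsection{Tropical Cones and Polyhedra}

Let $\Rm=\R\cup\{\eps\}$ with $\eps=-\infty$, $a\oplus b=\max(a,b)$ and $a\otimes b=a+b$. These operations extend to matrices in the usual way, and $(a|z)=\max_i(a_i+z_i)$. We also use the residuated difference \cite{bcoq}: $a\ominus b$ equals $a$ if $a>b$ and $\eps$ otherwise. Thus
\begin{equation}\label{eq:ominus}
a\le b\oplus c\iff a\ominus b\le c .
\end{equation}
A \emph{tropical polyhedron} is the solution set of finitely many inequalities $(a|z)\oplus c\le(b|z)\oplus c'$. It is a \emph{tropical cone} if there are no constant terms $c,c'$, and it is \emph{integral} if all coefficients lie in $\Z\cup\{\eps\}$. Polyhedra are always given by inequalities. By a \emph{bounded} set we mean a bounded set of real vectors. A \emph{difference constraint} has the form $z_i-z_j\le c$. The \emph{spread} of a real vector is $\spr(z)=\max_i z_i-\min_i z_i$.

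\subsection{Elimination of Variables}

Call an inequality \emph{elementary} if it reads $z_i\le(b|z)$ with $b_i=\eps$. Every tropical cone is defined by elementary inequalities. Indeed, split each left-hand side into its terms. An inequality $z_i\le(b|z)$ then always holds if $b_i\ge0$, and its term $b_i+z_i$ can be deleted if $b_i<0$.

\begin{mylem}[cf.\ \cite{afgkl}]\label{lem:fm}
Let an integral cone be defined by $s$ elementary inequalities. Its projection along one coordinate is defined by at most $s^2$ computable elementary integral inequalities. The largest absolute value of a finite coefficient at most doubles.
\end{mylem}
\begin{proof}
To eliminate $z_1$, let $z_1\le f_1,\dots,z_1\le f_t$ be the inequalities with $z_1$ on the left. The others can only become easier as $z_1$ increases. If $t\ge1$, we may therefore take $z_1=\min_j f_j$. This replaces each inequality $z_i\le(c+z_1)\oplus f$ by the $t$ inequalities $z_i\le(c+f_j)\oplus f$. If $t=0$, take $z_1$ large and delete the inequalities that contain it.
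\end{proof}

\subsection{Regions}

Let $\mathcal G$ be the group of increasing bijections $g:\R\to\R$ with $g(t+1)=g(t)+1$. We put $g(\eps)=\eps$ and let $g$ act on vectors coordinatewise. Each $g$ commutes with $\max$, $\min$, $\ominus$ and the addition of integers. It therefore preserves integral cones and integer difference constraints. The orbits of $\mathcal G$ in $\R^\nu$ are called \emph{regions}.

\begin{mylem}[cf.\ \cite{ad,bl}]\label{lem:reg}
Two vectors $p,p'\in\R^\nu$ lie in the same region if and only if they satisfy the same integer difference constraints. In that case $p'=g(p)$ for a $g\in\mathcal G$ that is affine between consecutive points of $\{p_i+a\mid 1\le i\le\nu,\ a\in\Z\}$. For an integer $M$, every region of spread at most $M$ meets $\{0,\frac1\nu,\frac2\nu,\dots,M\}^\nu$.
\end{mylem}
\begin{proof}
Necessity is clear. If the constraints agree, then $p_i+a\mapsto p'_i+a$ is well defined and strictly increasing, and linear interpolation gives $g$. For the last claim, translate $p$ so that its least coordinate is $0$. Its distinct fractional parts are $0=t_0<\dots<t_j$ with $j<\nu$, and some $g\in\mathcal G$ sends each $t_i$ to $i/\nu$.
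\end{proof}

\section{Problem Formulation}\label{sec:prob}

We consider the uncertain MPLS
\begin{equation}\label{eq:sys}
\begin{aligned}
x_k&=A_k\otimes x_{k-1}\oplus B_k\otimes u_k\oplus C_k\otimes w_k,\\
y_k&=D_k\otimes x_k\oplus E_k\otimes w_k,
\end{aligned}
\qquad k\ge1,
\end{equation}
with state $x_k\in\Rm^n$, input $u_k\in\R^m$, disturbance $w_k\in\W\subseteq\Rm^q$, output $y_k\in\Rm^r$ ($r\ge1$), and unknown initial state $x_0\in X_0$. Each matrix entry is either always $\eps$ or ranges over a given compact real interval. The entries vary independently of one another and from step to step.

A \emph{controller} is an arbitrary map $\sigma$ from finite sequences of outputs to $\R^m$. A \emph{run} of $\sigma$ is a solution of \eqref{eq:sys} with $u_k=\sigma(y_1,\dots,y_{k-1})$. As in \cite{ly}, causality refers to the index $k$, and $u_k$ is chosen before $w_k$. Given a set $S\subseteq\R^{2n+m+r}$, the controller is \emph{safe} if every \emph{step} $(x_{k-1},u_k,x_k,y_k)$ of every run belongs to $S$. Input constraints are thus part of $S$.

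\begin{myprob}[\bf Output-Feedback Safety Problem]\label{prob}
We are given system \eqref{eq:sys}, a number $L>0$, a nonempty tropical polyhedron $X_0\subseteq[-L,L]^n$, and a set $S$, in one of the following two cases.
\begin{itemize}
\item[(B)] $\W$ is a tropical polyhedron, and $S\subseteq[-L,L]^{2n+m+r}$ is a Boolean combination of difference constraints and bounds $\pm z_i\le c$.
\item[(H)] There is no additive disturbance, and $S$ is a Boolean combination of difference constraints whose points have spread at most $L$.
\end{itemize}
All numbers are rational and written in binary. Decide whether a safe controller exists, and if so construct one.
\end{myprob}

Case (B) covers bounded deviations from a timetable of period $\lambda$, since subtracting $k\lambda$ from all signals only lowers the entries of $A_k$ by $\lambda$. In case (H) there is no timetable, and the dates may drift without bound. The safe set need not be convex or closed.

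With integer signals, case (B) would be a finite game and the subset construction would solve it. The next example shows that this gives the wrong answer for real signals, even when all sets are integral tropical polyhedra.

\begin{myexm}
Take disturbances $a_k,\eta_k\in[0,1]$ and inputs $u_k,v_k\in[0,1]$. The state stores their current and previous values, with $a_0=\eta_0=0$. The outputs are $a_k$, $\eta_k\oplus a_{k-1}$ and $\eta_k\oplus u_k$. Safety requires
\[
a_{k-1}\oplus u_k=1,\qquad v_k=\eta_{k-1}.
\]
Against disturbances in $\{0,1\}$ there is a safe controller: it plays $u_k=1-a_{k-1}$ and reads $\eta_k$ as the smaller of the last two outputs. Against real disturbances there is none. The value $a_1=\frac12$ forces $u_2=1$, and then $\eta_2=0$ and $\eta_2=\frac12$ give the same outputs. A late input can thus mask a measurement.
\end{myexm}

We now bring both cases into one form. Let $A^\pm,\dots,E^\pm$ be the matrices of interval endpoints. By the intermediate value theorem, applied to each row, $(x,u,x',y)$ is a possible step if and only if some $w\in\W$ satisfies
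\begin{equation}\label{eq:T}
\begin{gathered}
A^-\otimes x\oplus B^-\otimes u\oplus C^-\otimes w\le x'\le A^+\otimes x\oplus B^+\otimes u\oplus C^+\otimes w,\\
D^-\otimes x'\oplus E^-\otimes w\le y\le D^+\otimes x'\oplus E^+\otimes w .
\end{gathered}
\end{equation}
Multiply all data by a common denominator. In case (B), append a state coordinate $x^{\rm ref}$ that starts at $0$ and never changes, require in $S$ that it does not change, and replace each constant term $c$ in $\W$ and each bound $c$ on a single coordinate in $S$ by $c+x^{\rm ref}$. Finally double $L$. Writing $n$ again for the state dimension, we may assume the following in Sections~\ref{sec:filter} and~\ref{sec:back}.
\begin{itemize}
\item The possible steps form a set $T$ that is the projection, along $w$, of an explicit integral cone.
\item $S$ is a Boolean combination of integer difference constraints, and its points have spread at most the integer $L$.
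\item $X_0\subseteq[-L,L]^n$ is integral, and its points have spread at most $L$.
\end{itemize}

The rest of the paper is organized as follows. Section~\ref{sec:filter} constructs the filter, and Section~\ref{sec:back} uses it to solve Problem~\ref{prob}. Section~\ref{sec:lower} proves the matching lower bound and the undecidability results. Section~\ref{sec:case} examines the order of the controller on a family of plants.

\section{Computation for the State Estimate}\label{sec:filter}

For $K\subseteq\R^n$ and real vectors $u,y$, define
\[
\Post(K,u,y)=\{x'\in\R^n\mid \exists x\in K:\ (x,u,x',y)\in T,\ \spr(x,u,x',y)\le L\}.
\]
Put $K_0=X_0$ and $K_k=\Post(K_{k-1},u_k,y_k)$. Then $K_k$ is the set of final states of the trajectories that have the given inputs and outputs and whose steps have spread at most $L$. Under a safe controller the last condition is automatic, so $K_k$ is the exact state estimate. We show that all these sets belong to one finite-dimensional family.

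\subsection{Reduction to Finitely Many Templates}

Let $\mathcal D=\{-L-1,\dots,L\}^n$. Its elements are called \emph{templates}.

\begin{mylem}\label{lem:temp}
Let $b\in(\Z\cup\{\eps\})^n$, $s\in\Rm$, and $x\in\R^n$ with $\spr(x)\le L$.
\begin{enumerate}
\item[(i)] Put $d_j=\min(L,\max(b_j,-L-1))$. Then $x_i\le(b|x)\oplus s$ if and only if $x_i\le(d|x)\oplus s$.
\item[(ii)] If $\mu=\max_jb_j\ne\eps$, put $d_j=\max(b_j-\mu,-L)$. Then $(b|x)=\mu+(d|x)$.
\end{enumerate}
In both cases $d\in\mathcal D$.
\end{mylem}
\begin{proof}
(i) The inequality $x_i\le b_j+x_j$ is true when $b_j\ge L$ and false when $b_j\le-L-1$. (ii) If $b_l=\mu$, then $-L+x_j\le x_l$ for all $j$. So raising a coefficient $b_j-\mu$ to $-L$ does not change the maximum.
\end{proof}

\begin{mydef}[\bf Template Polyhedron]
Let $\nu=(n+1)(2L+2)^n$. Write $p\in\R^\nu$ as $p=(\alpha_d,\beta_{i,d})$, with $d\in\mathcal D$ and $1\le i\le n$. The \emph{template polyhedron} $K(p)$ is the set of $x\in\R^n$ such that $\spr(x)\le L$ and
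\begin{equation}\label{eq:K}
\alpha_d\le(d|x),\qquad x_i\le(d|x)\oplus\beta_{i,d}\qquad\text{for all }i,d .
\end{equation}
\end{mydef}

The inequalities \eqref{eq:K} are tropically linear in $x$ and $p$ jointly. For this reason a single elimination serves for all values of $p$.

\subsection{Construction of the Filter}

\begin{mythm}\label{thm:filter}
For every instance of Problem~\ref{prob}, normalized as above, one can compute in doubly exponential time a vector $p_0\in\Z^\nu$ and a map $\Phi:\R^\nu\times\R^m\times\R^r\to\R^\nu$ with the following properties.
\begin{enumerate}
\item[(i)] Each coordinate of $\Phi$ is an expression of bounded depth, built from the arguments with $\max$, $\min$, $\ominus$ and the addition of integers.
\item[(ii)] $K(p_0)=X_0$ and $\spr(p_0)\le4L+1$.
\item[(iii)] If $\Post(K(p),u,y)$ is nonempty, then it equals $K(\Phi(p,u,y))$, and $\spr(\Phi(p,u,y))\le4L+1$.
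\end{enumerate}
Consequently the filter $p_k=\Phi(p_{k-1},u_k,y_k)$ satisfies $K(p_k)=K_k$ whenever $K_k\neq\emptyset$.
\end{mythm}

\begin{proof}
Write $\theta=(p,u,y)$. In the variables $(\theta,x,w,x')$, consider the inequalities \eqref{eq:K}, the inequalities defining $T$, and the inequalities $z_i\le L+z_j$ for all coordinates of $z=(x,u,x',y)$. They define an integral cone. Eliminate $x$ and $w$ by Lemma~\ref{lem:fm}. When $\theta$ is real, the last group of inequalities forces $x$ and $x'$ to be real. So the solutions $x'$ of the resulting system form exactly the set $Q=\Post(K(p),u,y)$.

Every inequality of this system has one of the forms
\[
x'_i\le(b|x')\oplus(a|\theta),\qquad \theta_j\le(b|x')\oplus(a|\theta).
\]
Discard those of the second form in which all entries of $b$ are $\eps$. They do not involve $x'$, so they hold when $Q\ne\emptyset$. By \eqref{eq:ominus} and Lemma~\ref{lem:temp}, on vectors $x'$ of spread at most $L$ the remaining ones can be rewritten as
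\begin{align}
x'_i&\le(d|x')\oplus(a|\theta),\label{eq:one}\\
\bigl(\theta_j\ominus(a|\theta)\bigr)-\mu&\le(d|x'),\label{eq:two}
\end{align}
where $d\in\mathcal D$ and $\mu\in\Z$ do not depend on $\theta$. We now merge the inequalities that share a template.
\begin{itemize}
\item Let $\alpha'_d$ be the maximum of $y^*-L+\max_jd_j$ and of the left-hand sides of all inequalities \eqref{eq:two} with template $d$. Here $y^*$ is the first coordinate of $y$.
\item Let $\tilde\beta_{i,d}$ be the minimum of $y^*+L$ and of the terms $(a|\theta)$ of all inequalities \eqref{eq:one} with index $i$ and template $d$.
\item Let $\beta'_{i,d}=\max(\tilde\beta_{i,d},\,y^*-L-1)$.
\end{itemize}
The map $\Phi(\theta)=(\alpha',\beta')$ is real valued and satisfies (i).

Suppose $Q\ne\emptyset$. Every $x'\in Q$ has spread at most $L$ and lies in $[y^*-L,y^*+L]^n$. Hence the terms involving $y^*$ in $\alpha'$ and $\tilde\beta$ only add inequalities that are valid on $Q$. It follows that $Q=K(\alpha',\tilde\beta)$, where we allow $\tilde\beta$ to have entries $\eps$.

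Next let $x'\in K(\alpha',\beta')$. The template $d$ with $d_i=0$ and all other entries $-L$ gives $x'_i=(d|x')\ge\alpha'_d\ge y^*-L$. So $x'_i\le y^*-L-1$ is false, and replacing $\beta'$ by $\tilde\beta$ does not affect \eqref{eq:K} at $x'$. This proves $K(\alpha',\beta')=K(\alpha',\tilde\beta)=Q$. For any $x'\in Q$ we also have
\[
y^*-2L-1\le\alpha'_d\le(d|x')\le y^*+2L,\qquad y^*-L-1\le\beta'_{i,d}\le y^*+L,
\]
which completes (iii).

The inequalities of $X_0$ split into the same two forms, with constants in place of $\theta_j$ and $(a|\theta)$. The same construction with $0$ in place of $y^*$ gives (ii).

Finally, the system before elimination has an exponential number $s$ of inequalities and variables. Only $n+q$ variables are eliminated. This leaves at most $s^{2^{n+q}}$ inequalities, with coefficients of polynomial bit length, so the computation takes doubly exponential time.
\end{proof}

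\begin{myexm}
The operation $\ominus$ reflects a real discontinuity of the estimate. Let $y_k=w_k\oplus w_{k-1}$ with $w_k\in[0,1]$, and suppose that the earlier outputs confine $w_{k-1}$ exactly to $[\alpha,\beta]$. If $y_k>\beta$, then $w_k=y_k$. If $y_k\in[\alpha,\beta]$, then $w_k$ can be any point of $[0,y_k]$. The new interval is thus $[(y_k\ominus\beta)\oplus0,\ y_k]$.
\end{myexm}

\section{Computation for the Backward Reachable Sets}\label{sec:back}

We now transfer the backward operator of \cite{ly} from states to filter states. Let $\mathcal P=\{p\in\R^\nu\mid\spr(p)\le4L+1\}$.

\begin{mydef}[\bf Backward Operator on Estimates]
Let $Z\subseteq\mathcal P$. An input $u\in\R^m$ is \emph{$Z$-admissible} at $p$ if every step $(x,u,x',y)\in T$ with $x\in K(p)$ belongs to $S$ and satisfies $\Phi(p,u,y)\in Z$. We put
\[
\Upsilon(Z)=\{p\in\mathcal P\mid\text{some input is $Z$-admissible at }p\}.
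\]
\end{mydef}

The operator $\Upsilon$ is monotone, so the sets $Z_0=\mathcal P$ and $Z_{k+1}=\Upsilon(Z_k)$ form a decreasing sequence.

\begin{mylem}\label{lem:stop}
Each $Z_k$ is a union of regions. The sequence reaches its limit $Z_*$ after at most $(\nu(4L+1)+1)^\nu$ steps, and $Z_*$ is computable in doubly exponential time.
\end{mylem}
\begin{proof}
Every $g\in\mathcal G$ preserves $T$, $S$ and $\mathcal P$, and satisfies $K(g(p))=g(K(p))$. By Theorem~\ref{thm:filter}(i), it also commutes with $\Phi$. Hence, if $Z$ is a union of regions,
\begin{equation}\label{eq:equiv}
u\text{ is $Z$-admissible at }p\iff g(u)\text{ is $Z$-admissible at }g(p).
\end{equation}
So $\Upsilon(Z)$ is again a union of regions. By Lemma~\ref{lem:reg}, $\mathcal P$ contains at most $(\nu(4L+1)+1)^\nu$ regions. This number is doubly exponential in the size of the instance, and it bounds the number of strict decreases.

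Store $Z_k$ as a list of the rational representatives given by Lemma~\ref{lem:reg}. For a representative $\bar p$, the condition $\bar p\in\Upsilon(Z_k)$ is a sentence with quantifiers $\exists u\,\forall(x,w,x',y)$. Split the universal part according to which coordinates equal $\eps$. Membership of $\Phi(\bar p,u,y)$ in a region is a conjunction of comparisons between its coordinates, shifted by integers. By Theorem~\ref{thm:filter}(i), each comparison expands into a Boolean combination of linear inequalities, of size polynomial in the size of $\Phi$.

We obtain a sentence over the reals of doubly exponential length $\Lambda$ in only $v=2n+m+q+r$ variables. Such a sentence can be decided in time $\Lambda^{2^{O(v)}}$ \cite{collins}. This is doubly exponential, and so is the number of sentences to be decided.
\end{proof}

\begin{mythm}\label{thm:synth}
For every instance of Problem~\ref{prob} the following hold, where $p_k=\Phi(p_{k-1},u_k,y_k)$.
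\begin{enumerate}
\item[(i)] A controller is safe if and only if, on each of its runs and for each $k\ge0$, the input $u_{k+1}$ is $Z_*$-admissible at $p_k$.
\item[(ii)] A safe controller exists if and only if $p_0\in Z_*$. This is decidable in doubly exponential time.
\item[(iii)] If $p_0\in Z_*$, one can compute a map $\kappa:Z_*\to\R^m$, affine on each region, such that $u_{k+1}=\kappa(p_k)$ is a safe controller. This controller is piecewise affine of order $\nu$.
\end{enumerate}
\end{mythm}
\begin{proof}
Suppose that a controller always uses $Z_*$-admissible inputs. We show by induction that $x_k\in K(p_k)$ on every run. This holds for $k=0$. If it holds for $k$, the next step lies in $S$ by admissibility, and so has spread at most $L$. Then $x_{k+1}\in\Post(K(p_k),u_{k+1},y_{k+1})=K(p_{k+1})$. All steps lie in $S$, so the controller is safe.

Conversely, let $\sigma$ be safe, and let $Z$ be the set of all vectors $p_k$ that occur on its runs. All steps of these runs have spread at most $L$. By Theorem~\ref{thm:filter}, $Z\subseteq\mathcal P$, and every point of $K(p_k)$ is the state at time $k$ of a run of $\sigma$ with the same outputs $y_1,\dots,y_k$. Any step from such a point with input $\sigma(y_1,\dots,y_k)$ extends that run. It therefore lies in $S$ and leads to a filter state in $Z$. So this input is $Z$-admissible at $p_k$, and $Z\subseteq\Upsilon(Z)$. Monotonicity gives $Z\subseteq Z_j$ for all $j$, hence $Z\subseteq Z_*$. This proves (i), and also that $p_0\in Z_*$.

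Finally let $p_0\in Z_*$. Fix a rational representative $\bar p$ of each region of $Z_*=\Upsilon(Z_*)$. The $Z_*$-admissible inputs at $\bar p$ form a nonempty set definable in linear arithmetic with rational coefficients, so we can compute a rational point $\bar u$ in it. For $p$ in the region of $\bar p$, let $g$ be the interpolating map of Lemma~\ref{lem:reg} with $g(\bar p)=p$, and put $\kappa(p)=g(\bar u)$. By \eqref{eq:equiv}, $\kappa(p)$ is $Z_*$-admissible at $p$.

Each coordinate of $\bar u$ is a fixed convex combination of two consecutive points $\bar p_i+a$ and $\bar p_j+b$. The same coordinate of $\kappa(p)$ is the same combination of $p_i+a$ and $p_j+b$. So $\kappa$ is affine on the region. Under $\kappa$, the induction of the first paragraph also keeps $p_k$ in $Z_*$, and the controller is safe. Together with Lemma~\ref{lem:stop}, this proves (ii) and (iii).
\end{proof}

\section{Complexity and the Role of Tropical Convexity}\label{sec:lower}

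We return to the original coordinates of \eqref{eq:sys}. Both reductions in this section use the following simple plants.

\begin{mydef}[\bf Unit System]
A \emph{unit system} has fixed matrices with entries in $\{0,\eps\}$, a single initial state in $[0,1]^n$, and a disturbance set $\W\subseteq[0,1]^q$. Every row of $[A\ B\ C]$ and of $[D\ E]$ contains a $0$. A \emph{requirement} is a formula $\psi$ built with $\wedge$ and $\vee$ from comparisons $x_i\le x_j$ of state coordinates. Its safe set demands that all signals lie in $[0,1]$ and that the new state of each step satisfies $\psi$.
\end{mydef}

In a unit system, inputs in $[0,1]$ keep all signals in $[0,1]$. State coordinates can hold constants, current inputs and disturbances, maxima of these and of previous state coordinates, and delayed copies with any initial values. We use such signals freely in outputs and requirements. A maximum over the empty set is $0$. A requirement can force an input $v$ to be Boolean, by $v\le0\vee1\le v$. It can then impose any Boolean formula on such inputs, or use one as the premise of an implication.

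\subsection{Simplification Step}

Requirements are in general not convex. Masking lets us replace them by convex ones.

\begin{mylem}\label{lem:convex}
From a unit system with disturbance set $\W$ and requirement $\psi$, one can construct in polynomial time a unit system with a disturbance set $\W\times[0,1]^s$ and a bounded tropical polyhedron as safe set, such that both or neither have a safe controller.
\end{mylem}
\begin{proof}
\emph{Bits.} A \emph{bit} $b$ consists of new inputs $b,\bar b,v$, a new disturbance $\eta\in[0,1]$ with $\eta_0=0$, new outputs $\eta_k\oplus b_k$ and $\eta_k\oplus\bar b_k$, and the constraints
\[
b_k\oplus\bar b_k=1,\qquad v_k=\eta_{k-1}.
\]
A controller that plays $(b_k,\bar b_k)\in\{(0,1),(1,0)\}$ reads $\eta_k$ and can meet these constraints. If instead $\min(b_k,\bar b_k)=\delta>0$ on some run, then $\eta_k=0$ and $\eta_k=\delta$ give the same outputs, and $v_{k+1}$ is wrong for one of them. So a safe controller plays complementary Boolean values. For signals $z,z'$, the clause ``$z\le z'$, or one of the literals $l_1,\dots,l_t$ equals $1$'' is then the tropical inequality $z\le z'\oplus l_1\oplus\dots\oplus l_t$. Purely Boolean clauses are the case $z=1$, $z'=0$. All constraints below are conjunctions of such clauses.

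\emph{Audits.} Let $x$ denote the old state. Add a disturbance $c_k\in[0,1]$ that is also an output, with $c_0=0$. Add a bit $\tau$ with $\tau_0=0$, and the outputs $x_{k-1,i}\oplus\bar\tau_k$ for all $i$. Add a bit $e^\varphi$ for each subformula $\varphi$ of $\psi$. Keep the bounds $[0,1]$ on all signals, drop $\psi$, and impose
\[
\tau_k=0\Rightarrow c_{k-1}\le\tfrac12,\qquad
\tau_k=1\Rightarrow c_{k-1}\ge\tfrac12,\qquad
\tau_{k-1}=1\Rightarrow e^\psi_k=1 .
\]
Impose also that $e^\varphi_k=1$ implies the following. If $\varphi$ is a conjunction, the bits of all its conjuncts equal $1$ at time $k$. If it is a disjunction, the bit of some disjunct does. If it is a comparison, then $x_{k-2}$ satisfies it. Thus $e^\psi_k=1$ implies that $x_{k-2}$ satisfies $\psi$.

\emph{Equivalence.} Let $\sigma$ be safe for the old system. Apply $\sigma$ to the old outputs, and put $\tau_k=1$ exactly when $c_{k-1}>\frac12$. In that case $k\ge2$, and the new outputs at time $k$ reveal $x_{k-1}$, which satisfies $\psi$. Then set each $e^\varphi_{k+1}$ to the truth value of $\varphi$ at $x_{k-1}$. At all other times set these bits to $0$. This controller is safe.

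Conversely, let $\sigma'$ be safe for the new system. While all new disturbances are $0$, it must keep $\tau_k=0$, so the new outputs are determined by its own inputs. A controller $\sigma$ for the old system can therefore simulate $\sigma'$ under zero new disturbances. Suppose that $x_k$ violates $\psi$ on a run of $\sigma$. In the corresponding run of $\sigma'$, change $c_k$ to $1$. This leaves $x_k$ unchanged and forces $\tau_{k+1}=1$ and $e^\psi_{k+2}=1$. Hence $x_k$ satisfies $\psi$, a contradiction.
\end{proof}

\subsection{A Matching Lower Bound}

Let $N$ be the product of the first $h$ primes, so $N\ge2^h$. Let $f$ be a stored signal with $f_0=0$. For each of these primes $\pi$ and each residue $\rho$ modulo $\pi$, put
\begin{equation}\label{eq:ring}
z^{\pi,\rho}_k[f]=\max\{f_j\mid 1\le j<k,\ k-j\equiv\rho \pmod\pi\}.
\end{equation}
These can be state coordinates, because $z^{\pi,1}_k=z^{\pi,0}_{k-1}\oplus f_{k-1}$, and $z^{\pi,\rho}_k=z^{\pi,\rho-1}_{k-1}$ for $\rho\ne1$. Taking the maximum of all of them, and of those with $\rho\neq0$, gives two more coordinates:
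\begin{equation}\label{eq:FH}
F_k[f]=\max\{f_j\mid 1\le j<k\},\qquad H_k[f]=\max\{f_j\mid 1\le j<k,\ N\nmid k-j\}.
\end{equation}
The number of coordinates used is polynomial in $h$.

\begin{mythm}\label{thm:hard}
Deciding the existence of a safe controller in Problem~\ref{prob} is 2EXPTIME-complete. Hardness holds already in case (B), for unit systems in which $\W$ is a box and $S$ is a tropical polyhedron.
\end{mythm}
\begin{proof}
The upper bound is Theorem~\ref{thm:synth}.

\emph{A queue game.} The data are $h$ in unary, a Boolean formula $\chi(v,v')$ and a Boolean vector $v_0$. In round $k\ge1$ a player picks a Boolean vector $v_k$ with three distinguished coordinates $\mathrm{ch}_k,\mathrm{wr}_k,\mathrm{rd}_k$. Her opponent then announces a bit. She must obey three rules:
\begin{itemize}
\item $\chi(v_{k-1},v_k)$ holds;
\item $\mathrm{ch}_k$ is the bit announced in round $k-1$, and $\mathrm{ch}_1=0$;
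\item $\mathrm{rd}_k=\mathrm{wr}_{k-N}$ whenever $k>N$ (the \emph{queue rule}).
\end{itemize}
She wins if she can play forever.

This game is 2EXPTIME-hard. Every language in 2EXPTIME is decided by an alternating machine in exponential space \cite{cks}. We may assume a binary tape of length $2^h\le N$, with $h$ polynomial in the input length, binary branching, and termination on all branches. Let $v_k$ hold the control state, the head position, the residue of $k$ modulo $N$, and finitely many flags. In the first $N$ rounds, $\chi$ makes the player write the initial tape. In each later block of $N$ rounds, it makes her copy $\mathrm{rd}$ to $\mathrm{wr}$, except once at the head position, where she executes a transition. Universal choices are resolved by $\mathrm{ch}$. A rejecting state has no $\chi$-successor, and in an accepting state she copies forever. The formula $\chi$ has polynomial size, and she wins exactly when the machine accepts.

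We may add coordinates to $v_k$, determined by $\chi$, that hold the \emph{color} $\mathrm{col}_k=\lceil k/N\rceil\bmod3$ and, for each of the six labels $\ell=(b,t)\in\{0,1\}\times\Z/3\Z$, the truth values
\[
P^\ell_k=[\mathrm{wr}_k=b,\ \mathrm{col}_k=t],\quad
Q^\ell_k=[\mathrm{rd}_k\ne b,\ \mathrm{col}_k=t+1],\quad
M^\ell_k=[\mathrm{col}_k\ne t+2].
\]
The queue rule fails exactly when $P^\ell_j=Q^\ell_{j+N}=1$ for some $j$ and $\ell$.

\emph{The plant.} The inputs are $v_k$ and a number $e_k\in[0,1]$. The disturbances are $o_k$ and the six numbers $w^\ell_k$, all free in $[0,1]$, with $o_0=0$. Write $F^\ell_k=F_k[w^\ell]$ and $H^\ell_k=H_k[w^\ell]$. The outputs are
\[
o_k,\qquad w^\ell_k\oplus P^\ell_k,\qquad F^\ell_k\oplus M^\ell_k .
\]
The requirement states that $v_k$ is Boolean, that $\chi(v_{k-1},v_k)$ holds, and that
\begin{gather}
\mathrm{ch}_k=0\Rightarrow o_{k-1}\le\tfrac12,\qquad \mathrm{ch}_k=1\Rightarrow o_{k-1}\ge\tfrac12,\qquad e_k\le\max_\ell F^\ell_k,\label{eq:r1}\\
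Q^\ell_k=1\Rightarrow F^\ell_k\le H^\ell_k\oplus e_k\qquad\text{for all }\ell.\label{eq:r2}
\end{gather}

Suppose the player wins. The controller follows her strategy, reading the announced bit as $1$ exactly when $o_k>\frac12$. It takes for $e_k$ the largest of the values it has seen unmasked: the $w^\ell_j$ with $P^\ell_j=0$ and the $F^\ell_j$ with $M^\ell_j=0$, for $j<k$. Then \eqref{eq:r1} holds. For \eqref{eq:r2}, let $Q^\ell_k=1$ with $\ell=(b,t)$, and let $j<k$. We bound $w^\ell_j$ in three cases.
\begin{enumerate}
\item If $N\nmid k-j$, then $w^\ell_j\le H^\ell_k$.
\item If $P^\ell_j=0$, then $w^\ell_j\le e_k$.
\item Otherwise the colors give $k-j\equiv N\pmod{3N}$, and the queue rule excludes $k-j=N$. So $i=j+2N$ is less than $k$ and has color $t+2$. Hence $w^\ell_j\le F^\ell_i\le e_k$.
\end{enumerate}
Thus the controller is safe.

Conversely, take a safe controller. Its runs with all $w^\ell\equiv0$ and all $o_k\in\{0,1\}$ define a strategy that obeys the first two rules. On these runs $e_k=0$ by \eqref{eq:r1}. Suppose that $P^\ell_j=Q^\ell_k=1$ with $k=j+N$ on one of them. Change $w^\ell_j$ to $1$. Since $P^\ell_j=1$, and $M^\ell_i=1$ for $j\le i\le k$, no output or input changes up to time $k$. But now $F^\ell_k=1$ and $H^\ell_k=e_k=0$, contradicting \eqref{eq:r2}. So the strategy wins. Lemma~\ref{lem:convex} completes the reduction.
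\end{proof}

\subsection{Undecidability without Tropical Convexity}

Consider the set
\[
\W_\sharp=\{(a,b,0,0)\mid a,b\in[0,1]\}\ \cup\ \{(a,b,a,b)\mid a,b\in[0,1]\}.
\]
Each of its two parts is a bounded tropical polyhedron.

\begin{mythm}\label{thm:undec}
The existence of a safe controller is undecidable for unit systems whose safe set is a bounded tropical polyhedron and whose disturbance set has the form $\W_\sharp\times[0,1]^s$.
\end{mythm}
\begin{proof}
Take a deterministic two-counter machine. Each instruction other than \emph{halt} either increments a counter, or tests a counter and takes a zero branch or a decrement branch. Whether the machine halts from zero counters is undecidable \cite{minsky}. By Lemma~\ref{lem:convex}, it suffices to build a unit system with disturbance set $\W_\sharp$ and a requirement, such that a safe controller exists exactly when the machine does not halt. The disturbance will supply an increasing sequence of reals, and the controller will represent counter values by pointing into this sequence.

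\emph{The plant.} Write $w_k=(a_k,b_k,f_k,f'_k)$, and call $k$ \emph{marked} if $(f_k,f'_k)=(a_k,b_k)$. The outputs are $a_k$ and $b_k$, so marks are invisible. The state holds
\[
F_k=\max_{1\le j<k}f_j,\qquad F'_k=\max_{1\le j<k}f'_j .
\]
Initialize the delayed copies by $a_{-2}=0$, $b_0=\frac18$, $a_{-1}=\frac14$, $a_0=\frac12$. Call $j\ge0$ \emph{regular} if
\[
a_{j-2}<b_j<a_{j-1}<a_j .
\]
The index $0$ is regular. Irregularity is a disjunction of non-strict comparisons.

The inputs are a Boolean $e_k$ with $e_0=0$, the Boolean code of a machine location, and one real \emph{pointer} for each counter. The requirement allows $e_k=1$ only if $e_{k-1}=1$ or $k-1$ is irregular. If $e_k=0$, it demands that the location is not \emph{halt}, and in addition the following. At time $1$, which a delayed constant identifies, the location is the initial one and both pointers equal $a_0$. At a time $k\ge2$, the location follows from the previous one along a branch of its instruction. The pointer of the other counter is unchanged. The old and new pointers $\xi,\xi'$ of the counter concerned satisfy, according to the branch,
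\begin{align*}
\text{zero:}\quad&\xi=\xi'=a_0,\\
\text{increment:}\quad&(\xi\le F'_k\ \vee\ F_k\le\xi')\ \wedge\ (F_k\le\xi\ \vee\ \xi'\le F_k),\\
\text{decrement:}\quad&(\xi\le F_k\ \vee\ F_k\le\xi')\ \wedge\ (F_k\le\xi\ \vee\ \xi'\le F'_k)\ \wedge\ a_0\le\xi'.
\end{align*}

\emph{Suppose the machine does not halt.} Once an irregular index has been seen, the controller plays $e_k=1$ forever. Until then it plays $e_k=0$ and simulates the machine, representing the value $i$ by the pointer $a_i$. At time $k$ we have $i\le k-1$, so $a_i$ is known.

While all indices below $k$ are regular, both $a_j$ and $b_j$ increase with $j<k$. So either $(F_k,F'_k)=(0,0)$, in which case all the disjunctions above hold, or $(F_k,F'_k)=(a_j,b_j)$ for the last marked $j<k$. Consider the latter case.
\begin{itemize}
\item For an increment, $\xi=a_i$ and $\xi'=a_{i+1}$. If $j\le i+1$ then $F_k\le\xi'$, and otherwise $\xi\le a_{j-2}<F'_k$. If $j\le i$ then $F_k\le\xi$, and otherwise $\xi'\le F_k$.
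\item For a decrement, $\xi=a_i$ and $\xi'=a_{i-1}\ge a_0$. If $j\ge i$ then $\xi\le F_k$, and otherwise $F_k\le\xi'$. If $j\le i$ then $F_k\le\xi$, and otherwise $\xi'\le a_{j-2}<F'_k$.
\end{itemize}
Hence the controller is safe.

\emph{Suppose a safe controller exists.} Fix sequences $(a_j)$ and $(b_j)$ in $[0,1]$ for which every index is regular. Then $e_k=0$ for all $k$. The inputs do not depend on the marks. Marking a single index shows that the requirement at time $k$ holds with $(F_k,F'_k)=(a_j,b_j)$ for \emph{every} $1\le j<k$.

Put $I_i=[a_i,b_{i+2}]$ for $i\ge0$. Each $\xi\in I_i$ satisfies $a_{i-1}<b_{i+1}<\xi<a_{i+1}$. We show by induction that the location at time $k$ is that of the machine after $k-1$ steps, and that the pointer of a counter of value $i$ lies in $I_i$. This holds for $k=1$. Let $k\ge2$ and $\xi\in I_i$. Since $i\le k-2$, we may use any $j$ with $1\le j\le i+1$.
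\begin{itemize}
\item The zero branch gives $\xi=a_0$, so $i=0$ and $\xi'\in I_0$.
\item For an increment, $j=i+1$ gives $\xi'=a_{i+1}\in I_{i+1}$.
\item For a decrement, $j=i+1$ gives $\xi'\le b_{i+1}$. Since $b_1<a_0\le\xi'$, this forces $i\ge1$. Moreover $\xi'\ge a_{i-1}$: this is required directly if $i=1$, and follows from $j=i-1$ if $i\ge2$. So $\xi'\in I_{i-1}$.
\end{itemize}
Thus the correct branch is always taken. The location is never \emph{halt}, so the machine does not halt.
\end{proof}

The particular set $\W_\sharp$ is not important. The relations in the next statement are invariant under adding a constant to all coordinates, so for them tropical convexity is the same as closure under $\oplus$.

\begin{mycol}\label{cor:dich}
Fix a nonempty relation $R\subseteq\R^t$ that is a finite union of sets, each defined by finitely many non-strict rational difference constraints. Modify case (B) of Problem~\ref{prob} by taking disturbance sets of the form $\{w\in\mathcal B\mid(w_1,\dots,w_t)\in R\}$, where $\mathcal B$ is a bounded rational tropical polyhedron. The resulting problem is decidable if and only if $R$ is closed under $\oplus$.
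\end{mycol}
\begin{proof}
Suppose $R$ is closed under $\oplus$. Each nonempty piece of $R$ is the set of real points of a rational tropical cone. By Lemma~\ref{lem:fm}, applied after scaling, the $\oplus$-sum $\mathcal C$ of these cones is a rational tropical cone, and it contains $R$. Let $z=\bigoplus_i z^i$ be a real point of $\mathcal C$, with $z^i$ in the $i$th cone. Replace $z^i$ by its maximum with a real point of the $i$th piece that has been translated below $z$. The sum is unchanged and every summand is now in $R$, so $z\in R$. Hence the disturbance sets are tropical polyhedra, and Theorem~\ref{thm:synth} applies.

Otherwise there are $z,z'\in R$ with $z\oplus z'\notin R$. As $R$ is closed and its rational points are dense in it, we can take $z,z'$ rational. Choose a rational $\delta>0$ such that no $\omega\in R$ satisfies $(z\oplus z')-\delta\le\omega\le z\oplus z'$. On $\omega\in R$ and $\gamma,\gamma'\in[0,\delta]$, impose $\gamma\oplus\gamma'=\delta$ and, for all $i$,
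\[
\min(z_i,z'_i)\le\omega_i\le z_i\oplus z'_i,\qquad
\gamma\le(\omega_i-z_i+\delta)\oplus0,\qquad
\gamma'\le(\omega_i-z'_i+\delta)\oplus0 .
\]
By the choice of $\delta$, the numbers $\gamma$ and $\gamma'$ cannot both be positive. So $(\gamma,\gamma')$ is $(\delta,0)$ or $(0,\delta)$, and these values occur with $\omega=z$ and $\omega=z'$. On $a,b,f,f'\in[0,\delta]$, impose further
\[
f\le a\le f\oplus\gamma',\qquad f'\le b\le f'\oplus\gamma',\qquad f\oplus f'\le\gamma .
\]
Then $(a,b,f,f')$ ranges exactly over $\W_\sharp$ scaled by the factor $\delta$. Scale the instances of Theorem~\ref{thm:undec} by $\delta$, and add $\omega,\gamma,\gamma'$ as disturbance coordinates that do not enter \eqref{eq:sys}. This proves undecidability.
\end{proof}

\section{Case Study}\label{sec:case}

For fixed $L$, the controller of Theorem~\ref{thm:synth} has order $2^{O(n)}$. We now solve a family of plants explicitly, and find that no polynomial bound is possible, even with one input and one output.

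Let $\pi$ range over the first $h$ primes, with product $N$. Consider the unit system with disturbances $f_k$ and $w^\pi_k$, all free in $[0,1]$, a scalar input $u_k$, and the scalar output
\[
y_k=f_k\oplus\bigoplus_\pi w^\pi_k .
\]
With the notation of \eqref{eq:ring} and \eqref{eq:FH}, put $U_k=\bigoplus_\pi z^{\pi,0}_k[f\oplus w^\pi]$. The safe set is the tropical polyhedron given by the bounds $[0,1]$ and
\begin{equation}\label{eq:case}
u_k\le U_k,\qquad F_k[f]\le H_k[f]\oplus u_k .
\end{equation}
The state dimension is $n=\Theta(\sum\pi)$, so $N=\exp(\Theta(\sqrt{n\log n}))$ by the prime number theorem.

\begin{mypro}\label{pro:order}
A controller for this plant is safe if and only if, on all its runs,
\[
u_k=m_k:=\max\{y_j\mid 1\le j<k,\ N\text{ divides }k-j\}.
\]
If a safe controller has the form $\zeta_k=\phi(\zeta_{k-1},y_k)$, $u_{k+1}=\kappa(\zeta_k)$, with $\zeta_k\in\R^d$ and $\phi$ semialgebraic (for instance piecewise affine), then $d\ge N$.
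\end{mypro}
\begin{proof}
If $N$ divides $k-j$, every disturbance at time $j$ contributes to $U_k$. So $m_k\le U_k$. Each $f_j$ with $j<k$ is at most $m_k$ if $N$ divides $k-j$, and at most $H_k[f]$ otherwise. Hence $u_k=m_k$ satisfies \eqref{eq:case}.

Conversely, fix outputs $y_1,\dots,y_{k-1}$. We explain them in two ways. First take $f\equiv0$, and place each $y_j$ in a single coordinate $w^\pi_j$, choosing $\pi\nmid k-j$ whenever $N\nmid k-j$. Then $U_k=m_k$, so safety forces $u_k\le m_k$. Next take $w^\pi_j=y_j$ for all $\pi$, with $f_j=y_j$ if $N$ divides $k-j$ and $f_j=0$ otherwise. Then $F_k[f]=m_k$ and $H_k[f]=0$, so safety forces $u_k\ge m_k$.

In particular $u_{N+j}=y_j$ for $1\le j\le N$. Feeding zeros to the controller after time $N$ therefore recovers $(y_1,\dots,y_N)$ from $\zeta_N$. So $(y_1,\dots,y_N)\mapsto\zeta_N$ is an injective semialgebraic map from $[0,1]^N$ to $\R^d$. Such maps preserve dimension, and $d\ge N$.
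\end{proof}

For $h=10$ the plant has fewer than $300$ state coordinates, while every safe controller of this form has order at least $6\,469\,693\,230$.

\section{Conclusion}

We have solved the output-feedback safety problem for rational max-plus linear systems with tropical polyhedral disturbances and independent interval parameters, under the boundedness assumptions of Problem~\ref{prob}. The solution is an exact finite-dimensional filter followed by a terminating backward iteration, and its doubly exponential cost matches the lower bound. Tropical polyhedra were adopted in \cite{ly} as a convenient representation of disturbances. Under partial observation they mark the boundary of decidability, in the sense of Corollary~\ref{cor:dich}. Two questions are not addressed here. One is to treat controllers that must be causal in physical time as well as in the event index. The other is to find classes of plants for which polynomially many templates suffice.

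\end{document}
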